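# Linear system security: list correction of sensor attacks below the security index in the noise-free case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free discrete-time linear time-invariant systems in which an adversary corrupts at most $t$ output signals. Tang, Kuijper, Chong, Mareels and Leckie correct such attacks when $t$ is less than half the security index $\delta$. We treat every $t<\delta$, where the answer is in general a list. Let $g$ be the largest geometric multiplicity of a mode and let $\kappa=t/(\delta-t)$. We prove that at most $1+\kappa+\dots+\kappa^g$ trajectories are consistent with the received signal, whatever the number of sensors and the order of the system. The bound holds over every field. For every $g$ and every prime power $\kappa$ it is attained over a suitable finite field. Over the reals, the worst case is exactly $g+1$ at $\kappa=1$, and it is $\kappa^{\Theta(g)}$ when $\kappa>1$ is bounded away from $1$. For real autonomous systems we compute the list with a bank of observers whose size per mode is bounded independently of the number of sensors.

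## I. Introduction

A controller for a physical plant acts on sensor signals, and an adversary who captures some sensors can replace their signals at will. Redundant sensors and a model of the plant limit what such an adversary can achieve. We determine how much ambiguity the adversary can create when there is no noise.

Tang et al. [1] measure redundancy by the security index $\delta$, the least number of sensors on which a nonzero trajectory is visible. Their main theorem [1, Theorem VII.5] concerns real autonomous systems with $N$ sensors. It states that a majority vote among $\binom{N}{\delta-1}$ observers recovers the true trajectory if $t<\delta/2$ sensors are attacked. The same threshold appears in [2], [3], and beyond it a unique answer cannot be guaranteed.

For $\delta/2\le t<\delta$ one can still ask for all trajectories that explain the data. Tan et al. [5], [6] use this list to keep a plant safe, by imposing the safety condition on each member. Its size therefore matters. Counting votes in [1] gives a bound that grows with $N$, and the mode-by-mode method of [6] examines a number of combinations that is exponential in the number of modes.

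Our main result is that the list has at most
$$
\Phi_g(\kappa):=1+\kappa+\dots+\kappa^g,\qquad \kappa=\frac{t}{\delta-t},
$$
members, where $g$ is the largest geometric multiplicity of a mode. Even for a system with constant outputs, which is just a linear code of dimension $g$, the earlier bounds of this type known to us [7]–[9] grow like $(1+\kappa)^g$ or faster. We lower the base to $\kappa$, show that further modes cost nothing, and show that the resulting formula is attained over suitable finite fields when $\kappa$ is a prime power.

For real systems we obtain the following worst-case list sizes. The worst case is taken over all $N$ and $\delta$, and $c>0$ depends only on $\kappa_0$.

| Attack level | Worst-case list size |
|---|---|
| $t<\delta/2$ | $1$ (see [1]) |
| $t=\delta/2$ | exactly $g+1$ |
| $t<\delta$ and $t/(\delta-t)\le\kappa$, where $\kappa\ge\kappa_0>1$ | between $\kappa^{cg}$ and $\Phi_g(\kappa)$ |
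| $t\ge\delta$ | infinite |

Sections II and III fix the notation and the problem. Section IV proves the upper bound and Section V the lower bounds. Section VI gives the correction algorithm and compares the results with earlier work. Section VII contains examples and Section VIII concludes.

## II. Notation

- $\mathbb F$ is a field with algebraic closure $\overline{\mathbb F}$, and $[N]=\{1,\dots,N\}$.
- A signal is a map $y:\mathbb Z_+\to\mathbb F^N$, and $(\sigma y)(\tau)=y(\tau+1)$.
- For a signal or a vector $y$, $\operatorname{supp}y$ is the set of indices of its nonzero components, and $\|y\|=|\operatorname{supp}y|$ is its weight. The components indexed by $\mathcal J$ form $y_{\mathcal J}$.
- The support of a subspace is the union of the supports of its vectors. For a subspace $\mathcal C$, $d_2(\mathcal C)$ is the least size of the support of a two-dimensional subspace of $\mathcal C$.
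- $\Phi_k(x)=1+x+\dots+x^k$.

## III. Problem statement

Let $R(\xi)$ be a polynomial matrix over $\mathbb F$ with $N$ columns. It defines a system with behavior and security index
$$
\mathcal B=\{y: R(\sigma)y=0\},\qquad \delta=\min_{0\ne y\in\mathcal B}\|y\|.
$$
We assume $\mathcal B\neq\{0\}$. We call the system *autonomous* if $R$ is square with nonzero determinant. The setting of [1] is the autonomous case with $\mathbb F=\mathbb R$.

**Definition III.1 (Multiplicity).** The multiplicity of the system is $\max_{\lambda\in\overline{\mathbb F}}\dim\ker R(\lambda)$.

For an observable state space model $(A,C)$, this is the largest geometric multiplicity of an eigenvalue of $A$.

**Definition III.2 (List).** For a received signal $r$, put $\mathcal L_t(r)=\{y\in\mathcal B:\|r-y\|\le t\}$.

If $r=y+\eta$ with $y\in\mathcal B$ and $\|\eta\|\le t$, then $\mathcal L_t(r)$ contains $y$, and none of its members can be ruled out. For $t<\delta/2$ it equals $\{y\}$, by the triangle inequality. For $t\ge\delta$ the list $\mathcal L_t(0)$ contains a whole line, so over $\mathbb R$ finite lists can be guaranteed only for $t<\delta$.

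**Definition III.3 (Worst-case list size).** For $g\ge1$ and $\kappa\ge0$, let $L_{\mathbb F}(g,\kappa)$ be the supremum of $|\mathcal L_t(r)|$ over all autonomous systems over $\mathbb F$ of multiplicity at most $g$, all $r$, and all integers $0\le t<\delta$ with $t/(\delta-t)\le\kappa$.

This quantity is nondecreasing in $g$ and $\kappa$. Our aims are to estimate it and to compute $\mathcal L_t(r)$.

## IV. List correction feasibility

In this section the field is arbitrary and the system need not be autonomous. We first relate the modes to the security index.

**Lemma IV.1.** *If $\lambda\in\overline{\mathbb F}$ and $0\ne v\in\ker R(\lambda)$, then $\|v\|\ge\delta$.*

*Proof.* Choose an $\mathbb F$-linear map $\psi:\overline{\mathbb F}\to\mathbb F$ that is nonzero on some entry of $v$. Put $y(\tau)=\psi(\lambda^\tau v)$, with $\psi$ applied entrywise and $\lambda^0=1$. Then $y(0)\neq0$ and $(R(\sigma)y)(\tau)=\psi(\lambda^\tau R(\lambda)v)=0$. Since $\operatorname{supp}y\subseteq\operatorname{supp}v$, the claim follows. ∎

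The next lemma handles a single mode. It allows unequal weights, which will let us apply it repeatedly without loss.

**Lemma IV.2.** *Let $k\ge0$. Let $v_1,\dots,v_L$ be vectors over any field that span a space of dimension at most $k+1$. Suppose that their weights $t_a=\|v_a\|$ are less than $d$, and that*
$$
|\operatorname{supp}v_a\cup\operatorname{supp}v_b|\ge d\qquad(a\ne b).
$$
*Then, with $\kappa_a=t_a/(d-t_a)$,*
$$
\sum_{a=1}^L\frac1{\Phi_k(\kappa_a)}\le1.
$$

*Proof.* The claim is clear for $L\le1$. If $L\ge2$, no support contains another, so $v_1,v_2$ are independent and $k\ge1$. This settles $k=0$. We proceed by induction on $k$ and assume $L\ge2$.

Put
$$
\mu_a=\frac{\Phi_{k-1}(\kappa_a)}{(d-t_a)\,\Phi_k(\kappa_a)},
$$
and number the vectors so that $\mu_1$ is the largest of these numbers.

Fix $i\in\operatorname{supp}v_1$. The vectors whose $i$-th entry is zero span a space of dimension at most $k$. By induction,
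$$
\sum_{a:\ i\notin\operatorname{supp}v_a}\frac1{\Phi_{k-1}(\kappa_a)}\le1.
$$
Add these $t_1$ inequalities. An index $a\neq1$ occurs $|\operatorname{supp}v_1\setminus\operatorname{supp}v_a|\ge d-t_a$ times, so
$$
\sum_{a\ne1}\frac{d-t_a}{\Phi_{k-1}(\kappa_a)}\le t_1.
$$
Therefore
$$
\sum_{a\ne1}\frac1{\Phi_k(\kappa_a)}
=\sum_{a\ne1}\mu_a\frac{d-t_a}{\Phi_{k-1}(\kappa_a)}
\le\mu_1t_1
=\frac{\kappa_1\Phi_{k-1}(\kappa_1)}{\Phi_k(\kappa_1)}
=1-\frac1{\Phi_k(\kappa_1)}.\qquad∎
$$

We also need the inequality
$$
\Phi_g(\alpha)\Phi_g(\beta)\le\Phi_g(\alpha+\beta+\alpha\beta)\qquad(\alpha,\beta\ge0).\tag{1}
$$
It holds because each monomial $\alpha^i\beta^j$ with $i,j\le g$ occurs in the expansion of $(\alpha+\beta+\alpha\beta)^{\max(i,j)}$.

**Theorem IV.3 (List correction capability).** *Consider a system over any field, with security index $\delta$ and multiplicity at most $g$. For every signal $r$, writing $t_y=\|r-y\|$,*
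$$
\sum_{y\in\mathcal B:\ t_y<\delta}\Phi_g\!\left(\frac{t_y}{\delta-t_y}\right)^{-1}\le1.\tag{2}
$$
*In particular, for $0\le t<\delta$ and $\kappa=t/(\delta-t)$,*
$$
|\mathcal L_t(r)|\le1+\kappa+\dots+\kappa^g.\tag{3}
$$

*Proof.* We prove the following claim by induction on $|\Lambda|$. Let $\Lambda\subseteq\mathcal B$ be finite and nonempty. Let $E$ be a set of sensors such that $E\subseteq\operatorname{supp}(r-y)$ and $t_y<\delta$ for all $y\in\Lambda$. Then
$$
\sum_{y\in\Lambda}\Phi_g\!\left(\frac{t_y-|E|}{\delta-t_y}\right)^{-1}\le1.\tag{4}
$$
Taking $E=\emptyset$ gives (2), and (3) follows because $\Phi_g$ is nondecreasing.

The case $|\Lambda|=1$ is clear, so let $|\Lambda|\ge2$. Enlarging $E$ does not decrease the sum, so we may assume
$$
E=\bigcap_{y\in\Lambda}\operatorname{supp}(r-y).
$$
After subtracting one member of $\Lambda$ from $r$ and from all members, we may also assume $0\in\Lambda$.

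*Step 1: a mode that splits $\Lambda$.* Scalar signals form an $\mathbb F[\xi]$-module in which $\xi$ acts as $\sigma$. Let $W$ be the submodule generated by the components $y_i$ with $y\in\Lambda$ and $i\in[N]$. It is nonzero and finitely generated, so it has a simple quotient. Hence there are $\lambda\in\overline{\mathbb F}$ and a surjective $\mathbb F$-linear map
$$
\varphi:W\to\mathbb F(\lambda),\qquad \varphi(\sigma w)=\lambda\varphi(w).
$$
Apply $\varphi$ componentwise. For $y\in\Lambda$, the equation $R(\sigma)y=0$ gives $\varphi(y)\in\ker R(\lambda)$.

Partition $\Lambda$ into the nonempty classes $\Lambda_c=\{y\in\Lambda:\varphi(y)=c\}$. There are at least two classes, since $\varphi(0)=0$ and $\varphi$ does not vanish on all generators of $W$.

*Step 2: the inequality between classes.* If $i\notin E$, then $r_i=y_i$ for some $y\in\Lambda$, so $r_i\in W$. We can therefore define
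$$
v_c=\big(\varphi(r_i)-c_i\big)_{i\notin E},\qquad E_c=E\cup\operatorname{supp}v_c.
$$
All the vectors $c$ lie in $\ker R(\lambda)$, so the $v_c$ span a space of dimension at most $g+1$. For $y\in\Lambda_c$ we have $E_c\subseteq\operatorname{supp}(r-y)$, and hence $\|v_c\|<\delta-|E|$.

For $c\ne c'$, the vector $c-c'$ is supported in $E_c\cup E_{c'}$. By Lemma IV.1, the supports of $v_c$ and $v_{c'}$ together contain at least $\delta-|E|$ indices. Lemma IV.2 with $d=\delta-|E|$ now gives
$$
\sum_c\frac1{\Phi_g(\alpha_c)}\le1,\qquad\text{where }1+\alpha_c=\frac{\delta-|E|}{\delta-|E_c|}.\tag{5}
$$

*Step 3: the inequality within a class.* The induction hypothesis for $\Lambda_c$ and $E_c$ gives
$$
\sum_{y\in\Lambda_c}\frac1{\Phi_g(\beta_y)}\le1,\qquad\text{where }1+\beta_y=\frac{\delta-|E_c|}{\delta-t_y}.\tag{6}
$$
For $y\in\Lambda_c$, the argument of $\Phi_g$ in (4) equals $(1+\alpha_c)(1+\beta_y)-1$. By (1), the sum in (4) is at most
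$$
\sum_c\frac1{\Phi_g(\alpha_c)}\sum_{y\in\Lambda_c}\frac1{\Phi_g(\beta_y)},
$$
which is at most $1$ by (5) and (6). ∎

## V. Computation of the worst-case list size

All our lower bounds use constant signals. Given a subspace $\mathcal K\subseteq\mathbb F^N$ of dimension $k\ge1$, choose an invertible matrix $T$ that maps it onto the span of the first $k$ unit vectors, and put
$$
R(\xi)=\operatorname{diag}\big((\xi-1)I_k,\ I_{N-k}\big)\,T.\tag{7}
$$
This autonomous system consists of the constant signals with values in $\mathcal K$. Its multiplicity is $k$, and its security index is the least weight of a nonzero vector of $\mathcal K$.

**Lemma V.1.** *Let $\mathbb F$ be an extension of $\mathbb F_0$ of degree at least $g+1$, possibly infinite. Let $\mathcal C\subseteq\mathbb F_0^N$ be a subspace with $2\le\dim\mathcal C\le g+1$ and $d_2(\mathcal C)\ge d$. Suppose that $\mathcal C$ contains $L$ pairwise non-proportional nonzero vectors of weight at most $t$, where $t<d$ is an integer. Then $L_{\mathbb F}\big(g,t/(d-t)\big)\ge L$.*

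*Proof.* Let $\mathcal C'$ be the $\mathbb F$-span of $\mathcal C$. Let $f:\mathcal C'\to\mathbb F$ be an $\mathbb F$-linear map that sends a basis of $\mathcal C$ to elements that are independent over $\mathbb F_0$. Then $f$ has no zero on $\mathcal C\setminus\{0\}$. Put $\mathcal K=\ker f$.

Let $S$ be a set of fewer than $d$ indices. The vectors of $\mathcal C$ supported in $S$ form a space of dimension at most one. Ranks do not change under field extension, so this space spans the vectors of $\mathcal C'$ supported in $S$. Thus no nonzero vector of $\mathcal K$ is supported in $S$, and the system (7) has $\delta\ge d$.

Let $u_1,\dots,u_L$ be the given vectors and put $r=u_1/f(u_1)$. The vectors $r-u_a/f(u_a)$ are distinct, lie in $\mathcal K$, and differ from $r$ in at most $t$ positions. ∎

### A. Exact values

**Theorem V.2.** *Let $g\ge1$.*

1. *If $q$ is a prime power and $\mathbb F$ contains $\mathbb F_{q^{g+1}}$, then $L_{\mathbb F}(g,q)=1+q+\dots+q^g$.*
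2. *$L_{\mathbb R}(g,\kappa)\ge\binom{\lfloor\kappa\rfloor+g}{g}$ for all $\kappa\ge0$. In particular, $L_{\mathbb R}(g,1)=g+1$ and $L_{\mathbb R}(1,\kappa)=\lfloor\kappa\rfloor+1$.*

*Proof.* The upper bounds are (3).

For part 1, let $\mathcal C$ be the simplex code. Its vectors list the values of a linear form on $\mathbb F_q^{g+1}$ at one representative of each projective point. Every nonzero vector has weight $q^g$, and every two-dimensional subspace has support of size $q^g+q^{g-1}$. There are $\Phi_g(q)$ nonzero vectors up to scaling. Apply Lemma V.1 with $t=q^g$ and $d=q^g+q^{g-1}$.

For part 2, put $t=\lfloor\kappa\rfloor$ and $N=t+g$. Let $\mathcal K$ consist of the vectors of values at $1,\dots,N$ of real polynomials of degree less than $g$. Then $\delta=t+1$. Take $r_i=i^g$. For each $g$-subset $\mathcal J$ of $[N]$, the polynomial $x^g-\prod_{i\in\mathcal J}(x-i)$ gives a trajectory that agrees with $r$ exactly on $\mathcal J$. ∎

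### B. Exponential lists over the reals

For fixed $\kappa$, the real example above grows only polynomially in $g$. We now show that the true growth is exponential as soon as $\kappa>1$.

The next lemma follows an idea of Bhattiprolu, Guruswami, Lee and Ren [11]. They show that the kernel of a random sign matrix can contain many $0/1$ vectors of weight close to $d_2/2$. Their stated guarantee is $2^{M^{\Omega(1)}}$ such vectors in length $M$. We need $2^{\Omega(M)}$ and obtain it with sparse rows.

**Lemma V.3.** *For every integer $k\ge8$ there is a positive integer $\theta$ with the following property. For every multiple $w\ge2\theta$ of $4k$, there is a subspace $\mathcal C\subseteq\mathbb Q^N$ with $N\le\theta^kw$ that contains $2^w$ distinct nonzero $0/1$ vectors of weight at most $w$ and satisfies $d_2(\mathcal C)\ge(2-7/k)w$.*

*Proof.* We take $\theta$ large in terms of $k$. Below, $C_1$ and $C_2$ depend only on $k$. Put
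$$
M=\theta^kw,\qquad h=2(k-1)w,\qquad m=\frac{w}{2k},\qquad p=\frac\theta w\le\frac12.
$$
Note that $m$ is an even integer. Let $H$ be an $h\times M$ matrix with independent entries, equal to $1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Call a subspace of $\mathbb Q^M$ *heavy* if all its nonzero vectors have weight at least $m$.

*Step 1: estimates for one row $b$.* Let $\chi(x)=1-2p\sin^2\pi x$, which lies in $[0,1]$. By Fourier inversion, a sum of $\ell$ entries vanishes with probability
$$
\omega(\ell)=\int_{-1/2}^{1/2}\chi(x)^\ell\,dx\le\int_{\mathbb R}e^{-8p\ell x^2}dx\le(p\ell)^{-1/2}.
$$
Since $\chi\ge0$, zero is a most likely value of this sum. A sum of $w$ entries has variance $\theta$. By Chebyshev's inequality, with probability at least $3/4$ it is one of the at most $5\sqrt\theta$ integers in $(-2\sqrt\theta,2\sqrt\theta)$. Hence
$$
\omega(w)\ge\frac1{7\sqrt\theta}.\tag{8}
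$$

Next let $U$ be a heavy subspace of dimension $j\in\{1,2\}$. We claim that
$$
\Pr(b\perp U)\le\omega(m/2)^j\le(4k/\theta)^{j/2}.\tag{9}
$$
This is an inequality of Halász type [12], and we include its proof. Let $u_1,\dots,u_M\in\mathbb Z^j$ be the columns of an integer matrix whose rows form a basis of $U$. Deleting fewer than $m$ columns leaves the rank equal to $j$. So we can greedily choose $m/2$ disjoint sets $I$ of $j$ indices, each indexing a basis of $\mathbb Q^j$. Drop the other factors in the Fourier integral and apply Hölder's inequality:
$$
\Pr(b\perp U)=\int_{(\mathbb R/\mathbb Z)^j}\prod_{i=1}^M\chi(u_i\cdot x)\,dx
\le\prod_I\left(\int\prod_{i\in I}\chi(u_i\cdot x)^{m/2}dx\right)^{2/m}.
$$
A nonsingular integer matrix preserves the uniform measure on the torus. Each integral on the right therefore equals $\omega(m/2)^j$, which proves (9).

*Step 2: many $0/1$ vectors.* A greedy choice gives at least $\theta^{kw}/(2^w\theta^{km})$ words in $[\theta^k]^w$ with pairwise Hamming distance at least $m$. Replace each letter by the corresponding unit vector. This yields a set $\mathcal Z\subseteq\{0,1\}^M$ of vectors of weight $w$ with
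$$
|\mathcal Z|\ge2^{-w}\theta^{(k-1/2)w}.
$$
Any two of them span a heavy subspace, because each has at least $m$ ones where the other has zeros.

Let $X=|\mathcal Z\cap\ker H|$. By (8), for large $\theta$,
$$
\mathbb EX=|\mathcal Z|\,\omega(w)^h\ge\left(\frac{\sqrt\theta}{2\cdot49^{k-1}}\right)^w\ge8^w.
$$
By (9) and (8),
$$
\mathbb E(X^2)\le\mathbb EX+|\mathcal Z|^2(4k/\theta)^h\le2(196k)^h(\mathbb EX)^2.
$$
The Paley–Zygmund inequality gives
$$
\Pr(X\ge4^w)\ge\Pr\big(X\ge\tfrac12\mathbb EX\big)\ge\tfrac18(196k)^{-h}\ge C_1^{-w}.\tag{10}
$$

*Step 3: no heavy subspace with small support.* For $j=1,2$, put $s_j=j(1-3/k)w$, an integer between $w/2$ and $2w$. Let $\mathcal E_j$ be the event that $\ker H$ contains a heavy $j$-dimensional subspace with support of size at most $s_j$.

Fix a set $S$ of size $s_j$. Let $V_i$ be the space of rational vectors that are supported in $S$ and annihilated by the first $i$ rows. Call row $i$ *idle* if $V_{i-1}$ contains a heavy $j$-dimensional subspace and $V_i=V_{i-1}$. Given the earlier rows, (9) bounds the probability of this by $(4k/\theta)^{j/2}$.

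The dimension of $V_i$ drops at most $2w$ times. So if $V_h$ contains a heavy $j$-dimensional subspace, at least $h-2w=2(k-2)w$ rows are idle. There are at most $(2e\theta^k)^{s_j}$ choices of $S$ and at most $2^h$ sets of rows. Thus
$$
\Pr(\mathcal E_j)\le(2e)^{2w}\theta^{j(k-3)w}\cdot2^h\cdot(4k/\theta)^{j(k-2)w}\le(C_2/\theta)^w.
$$
Take $\theta>2C_1C_2$. Comparison with (10) shows that for some $H$ we have $X\ge4^w$ while neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. Fix such an $H$.

*Step 4: removing the light vectors.* Call a vector of $\ker H$ *light* if its weight is less than $m$. The sum of two light vectors has weight less than $2m\le s_1$. It is therefore light, because $\mathcal E_1$ does not occur. So the light vectors form a subspace. Since $\mathbb Q$ is infinite, the support $S_0$ of this subspace is the support of one of its vectors, and $|S_0|<m$.

Obtain $\mathcal C$ from $\ker H$ by deleting the coordinates in $S_0$. A two-dimensional subspace of $\mathcal C$ is the injective image of a two-dimensional subspace of $\ker H$. The latter is heavy, because light vectors map to zero. Hence
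$$
d_2(\mathcal C)\ge s_2-m\ge(2-7/k)w.
$$
The vectors of $\mathcal Z\cap\ker H$ have at least $4^w/2^m\ge2^w$ distinct images, and all these images are nonzero. ∎

For large $\kappa$ we use a theorem of Gallager [13, Ch. 2]. There is $c_0\in(0,1)$ such that, for every sufficiently large multiple $M$ of $6$, some $0/1$ matrix of size $(M/2)\times M$ with six ones per row has no nonzero null vector over $\mathbb F_2$ of weight less than $c_0M$. The same then holds over $\mathbb Q$, because a primitive integer vector is nonzero modulo $2$.

**Theorem V.4 (Real systems).**

1. *There is an absolute constant $c_1>0$ such that $L_{\mathbb R}(g,\kappa)\ge(c_1\sqrt\kappa/\ln\kappa)^g$ for all $g\ge1$ and $\kappa\ge2$.*
2. *For every $\kappa_0>1$ there is $c>0$ such that $\kappa^{cg}\le L_{\mathbb R}(g,\kappa)\le\Phi_g(\kappa)$ for all $g\ge1$ and $\kappa\ge\kappa_0$.*

*Proof of part 1.* For bounded $\kappa$ the claim is trivial once $c_1$ is small. For bounded $g$ it follows from Theorem V.2, which gives $L_{\mathbb R}(g,\kappa)\ge(\kappa/g)^g$. So we may assume that $g$ and $\kappa$ exceed suitable absolute constants.

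Put $P=\lfloor\sqrt{2\kappa}\rfloor$. Let $D$ be the least positive even integer with $2(1-c_0)^{D/2}\le P^{-2}$, and put $Q=\lfloor P/(4D)\rfloor$. Then $Q$ is at least a positive constant times $\sqrt\kappa/\ln\kappa$. We may assume $Q\ge72$ and $g\ge5$.

Let $M$ be the least multiple of $6$ with $M\ge2g+2$, so that $M\le2g+6$. Take Gallager's matrix, delete rows that are redundant over $\mathbb Q$, and append unit rows until the rational null space $\mathcal C_0$ has dimension $g+1$. This gives $M-g-1\le g+5$ independent rows. Every nonzero vector of $\mathcal C_0$ has weight at least $c_0M$.

Each row takes at most $6Q$ values on $\{0,\dots,Q-1\}^M$. So at least $Q^{g+1}6^{-g-5}\ge Q(Q/36)^g$ points of this box have the same image. Subtracting one of these points from all of them gives as many integer vectors in $\mathcal C_0$ with entries of absolute value less than $Q$. A line through the origin contains fewer than $2Q$ such vectors. Hence we can select at least $(Q/72)^g$ of them that are nonzero and pairwise non-proportional.

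Now map $\mathcal C_0$ injectively onto a space $\mathcal C\subseteq\mathbb Q^N$, where $N=M^DP^{2D}$. The coordinates are indexed by $(i,\alpha,\beta)\in[M]^D\times[P]^D\times[P]^D$, and the image of $v$ has the entries
$$
\sum_{\ell=1}^D(\alpha_\ell-\beta_\ell)\,v_{i_\ell}.\tag{11}
$$
Choose $(i,\alpha,\beta)$ uniformly at random.

For a selected vector $v$ and fixed $i$, the sum $\sum_\ell\alpha_\ell v_{i_\ell}$ takes at most $DPQ$ values. Two independent copies of it agree with probability at least $1/(DPQ)\ge4/P^2$. The image of $v$ thus has weight at most $t:=N(1-4/P^2)$, which is an integer.

Let $U\subseteq\mathcal C_0$ be two-dimensional. The first $D/2$ indices $i_\ell$ all miss the support of $U$ with probability at most $(1-c_0)^{D/2}$. Otherwise the vectors of $U$ that vanish at these indices form at most a line. The last $D/2$ indices miss the support of such a line with probability at most $(1-c_0)^{D/2}$. So, except with probability at most $P^{-2}$, two of the functionals $v\mapsto v_{i_\ell}$ are independent on $U$.

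In that case fix everything except the two corresponding numbers $\alpha_\ell$. At most one of their $P^2$ joint values makes (11) vanish on all of $U$. It follows that $d_2(\mathcal C)\ge d:=N(1-2/P^2)$.

Since $t/(d-t)\le P^2/2\le\kappa$, Lemma V.1 gives $L_{\mathbb R}(g,\kappa)\ge(Q/72)^g$.

*Proof of part 2.* The upper bound is (3). Choose $k\ge8$ with $(1-7/k)^{-1}\le\kappa_0$. Distinct nonzero $0/1$ vectors are non-proportional, so Lemmas V.3 and V.1 give
$$
L_{\mathbb R}(\theta^kw,\kappa_0)\ge2^w
$$
for every multiple $w\ge2\theta$ of $4k$. Also $L_{\mathbb R}(g,\kappa_0)\ge2$ for all $g\ge1$. By monotonicity there is $c'>0$ with $L_{\mathbb R}(g,\kappa_0)\ge2^{c'g}$ for all $g\ge1$.

This proves the lower bound on any bounded interval $[\kappa_0,\kappa_1]$. For $\kappa\ge\kappa_1$, with $\kappa_1$ large, part 1 gives $L_{\mathbb R}(g,\kappa)\ge\kappa^{g/3}$. ∎

## VI. Attack correction algorithm

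We return to the setting of [1]. The system is real and autonomous with multiplicity $g$. We fix $0\le t<\delta$ and put $\kappa=t/(\delta-t)$.

### A. Observers for one mode

Let $a(\xi)$ be $\det R(\xi)$ made monic, and let $n=\deg a$. Then $a(\sigma)y=0$ for all $y\in\mathcal B$. Write $a=a_1\cdots a_\nu$, where the $a_j$ are powers of distinct irreducible real polynomials.

The Chinese remainder theorem gives polynomials $e_j$ of degree less than $n$ with $e_j\equiv1\pmod{a_j}$ and $e_j\equiv0\pmod{a/a_j}$. They sum to $1$. For $y\in\mathcal B$, the signal $e_j(\sigma)y$ lies in
$$
\mathcal B_j=\{z\in\mathcal B:a_j(\sigma)z=0\}.
$$

Fix a root $\lambda_j$ of $a_j$ and put $\mathcal K_j=\ker R(\lambda_j)\subseteq\mathbb C^N$. Call $\mathcal J\subseteq[N]$ an *information set* for mode $j$ if $v\mapsto v_{\mathcal J}$ is injective on $\mathcal K_j$.

For such a set, stack $R(\xi)$, $a_j(\xi)I_N$ and the rows of $I_N$ indexed by $\mathcal J$. The only roots of $a_j$ are $\lambda_j$ and its conjugate, so this matrix has full column rank at every complex point. It therefore has a real polynomial left inverse. The last block $O^{j,\mathcal J}(\xi)$ of that inverse is an exact observer:
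$$
z=O^{j,\mathcal J}(\sigma)z_{\mathcal J}\qquad(z\in\mathcal B_j).\tag{12}
$$

**Lemma VI.1.** *For each $j$ there is a family $\mathcal F_j$ of at most*
$$
K=\min\left\{\binom{t+g}{g},\ 1+(1+\kappa)^g\ln\binom{g\delta}{t}\right\}
$$
*information sets such that every set $T$ of at most $t$ sensors is disjoint from one of them.*

*Proof.* By Lemma IV.1, nonzero vectors of $\mathcal K_j$ have weight at least $\delta$.

For the first bound, build a binary tree, starting with $V=\mathcal K_j$. If $V=\{0\}$, output the sensors kept so far. Otherwise choose a sensor $i$ in the support of $V$ that has not been discarded. One branch keeps $i$ and replaces $V$ by $\{v\in V:v_i=0\}$. A second branch discards $i$, provided that fewer than $t$ sensors have been discarded. A suitable $i$ always exists because $\delta>t$.

Each path keeps $\dim\mathcal K_j\le g$ sensors, ends by keeping one, and discards at most $t$. So there are at most $\binom{t+g}{g}$ leaves. The path that discards exactly the sensors it meets in $T$ outputs a set disjoint from $T$.

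For the second bound, perform $\delta$ rounds. In each round select, among the unused sensors, a maximal set whose coordinate functionals are independent on $\mathcal K_j$. The union $S$ of the selected sets has size at most $g\delta$. A vector of $\mathcal K_j$ that is nonzero at a sensor outside $S$ is nonzero at some sensor from every round. Thus every nonzero vector of $\mathcal K_j$ has at least $\delta$ nonzero entries in $S$.

Now start from $V=\mathcal K_j$ and repeatedly keep a uniformly random sensor of $S\cap\operatorname{supp}V$, updating $V$ as before, until $V=\{0\}$. This is the pruning procedure of [7], [8]. It avoids a given $t$-subset of $S$ with probability at least $(1-t/\delta)^g=(1+\kappa)^{-g}$. After more than $(1+\kappa)^g\ln\binom{g\delta}{t}$ independent runs, a union bound shows that with positive probability every $t$-subset of $S$ is avoided by some run. ∎

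### B. Attack correction for every $t<\delta$

**Algorithm 1 (List correction).** The input is $r$.

1. Put $\Lambda_0=\{0\}$ and $r^{(j)}=e_j(\sigma)r$ for $j=1,\dots,\nu$.
2. For each $j$, compute $z=O^{j,\mathcal J}(\sigma)r^{(j)}_{\mathcal J}$ for all $\mathcal J\in\mathcal F_j$. Let $Z_j$ be the set of those outputs that satisfy $R(\sigma)z=0$ and $\|r^{(j)}-z\|\le t$.
3. For $j=1,\dots,\nu$, put
$$
\Lambda_j=\big\{u+z:\ u\in\Lambda_{j-1},\ z\in Z_j,\ \|r^{(1)}+\dots+r^{(j)}-u-z\|\le t\big\}.
$$
4. Return $\Lambda_\nu$.

**Theorem VI.2.** *Consider a real autonomous system with security index $\delta$ and multiplicity $g$, and let $0\le t<\delta$. For every $r$, Algorithm 1 returns $\mathcal L_t(r)$. It uses at most $K$ observers per mode and tests at most $\nu\big(K+\Phi_g(\kappa)^2\big)$ candidate signals.*

*If $r=y+\eta$ with $y\in\mathcal B$ and $\|\eta\|\le t$, the output contains $y$ and has at most $\Phi_g(\kappa)$ members. If moreover $t<\delta/2$, the output is $\{y\}$.*

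*Proof.* By construction,
$$
Z_j\subseteq\mathcal L_t(r^{(j)}),\qquad\Lambda_j\subseteq\mathcal L_t(r^{(1)}+\dots+r^{(j)}).
$$
Theorem IV.3 bounds the size of each of these sets by $\Phi_g(\kappa)$, which gives the counts. Since the $e_j$ sum to $1$, we also have $\Lambda_\nu\subseteq\mathcal L_t(r)$.

Conversely, let $y\in\mathcal L_t(r)$, $T=\operatorname{supp}(r-y)$ and $y^{(j)}=e_j(\sigma)y$. The $e_j$ are scalar polynomials, so each $r^{(j)}-y^{(j)}$ is supported in $T$. Some $\mathcal J\in\mathcal F_j$ avoids $T$, and (12) then gives $y^{(j)}\in Z_j$. By induction, $y^{(1)}+\dots+y^{(j)}\in\Lambda_j$ for every $j$. Hence $y\in\Lambda_\nu$. The remaining statements follow from (3) and the remarks after Definition III.2. ∎

**Remark VI.3.** Finitely many samples suffice. Replace $r$ by the solution of $a(\sigma)\tilde r=0$ with the same first $n$ samples. Every signal in the algorithm is then determined by $n$ samples. The output consists of the trajectories that agree with $r$ at times $0,\dots,n-1$ on at least $N-t$ sensors, and it obeys the same bound.

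### C. Comparison with the literature

For $t<\delta/2$, Theorem VI.2 gives the guarantee of [1, Theorem VII.5]. Lemma IV.1 and the Singleton bound imply $g\le N-\delta+1$, so $K\le\binom{N}{\delta-1}$. Thus no mode needs more observers than the bank of [1] contains, and $K$ does not depend on $N$. For larger $t$, counting votes in [1] bounds the list by $\binom Nt/\binom{\delta-1}{t}$, which grows with $N$.

We take the decomposition into modes from Mao et al. [4]. Tan et al. [6] use it beyond $\delta/2$ under eigenvalue observability, which for scalar sensors forces $g=1$. They obtain at most $\lfloor1+\kappa\rfloor$ candidates for each mode and examine all combinations. Theorem IV.3 shows that this same number bounds the list for the entire system.

For a linear code of dimension $g$, the argument of Kopparty, Ron-Zewi, Saraf and Wootters [7], as refined by Tamo [8], gives the bound $(1+\kappa)^g$. Srivastava [9] gives $k(k+1)^{g-1}$ for integers $k>\kappa$. Under the same condition (3) gives $k+k^2+\dots+k^g$, which is equal for $g\le2$ and smaller for $g\ge3$. Lowering the dimension by fixing a coordinate is an idea from these works. The gain in Lemma IV.2 comes from averaging over the support of one well-chosen error vector.

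Passing known error positions from one mode to the next follows the treatment of interleaved codes by Gopalan, Guruswami and Raghavendra [10]. Their general bound raises the list size of one layer to the power $\lceil\log_2(1+\kappa)\rceil$. In Theorem IV.3, the weighted inequality and (1) avoid any such loss. Finally, the finite-field example in Theorem V.2 is related to the subspace polynomial construction of [14].

## VII. Examples

### A. Example 1

Consider a real autonomous system with $N=100$, $\delta=10$ and $g=2$, of any order. The vote of [1] corrects four attacked sensors and uses $\binom{100}{9}\approx1.9\times10^{12}$ observers. With six attacked sensors we have $\kappa=3/2$ and $\Phi_2(\kappa)=4.75$. Algorithm 1 then returns at most four trajectories, including the true one, and uses at most $28$ observers per mode.

### B. Example 2

For $g=10$, the table compares (3) with the bound $(1+\kappa)^g$ for a single code. Both are rounded down.

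| $t/\delta$ | $(1+\kappa)^{10}$ | $\Phi_{10}(\kappa)$ |
|---|---|---|
| $1/2$ | $1024$ | $11$ |
| $11/20$ | $2936$ | $36$ |
| $2/3$ | $59049$ | $2047$ |

By Theorem V.2, the value $11$ is attained over $\mathbb R$, and the value $2047$ is attained over $\mathbb F_{2^{11}}$.

## VIII. Conclusions and future work

In the noise-free case, an attack on at most $t<\delta$ sensors leaves at most $1+\kappa+\dots+\kappa^g$ possible trajectories. For real autonomous systems they can all be computed by observers. The bound is exact in the cases of Theorem V.2. Over the reals, the worst-case list size changes from linear to exponential in $g$ as $t/\delta$ passes $1/2$.

These optimality statements concern $g$ and the ratio $\kappa$. The extremal systems may have many sensors, and for prescribed $N$ and $\delta$ the list can be smaller. We have not determined $L_{\mathbb R}(g,\kappa)$ in general. For large $\kappa$, its exponential growth in $g$ has a base between $\kappa^{1/2-o(1)}$ and $\kappa$. Closing this gap and treating noisy measurements remain open.
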